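\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Dividend Runs in a Decentralized Insurance Group]{A Sharp Threshold for Dividend Runs in a Decentralized Insurance Group with Cross-Default Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a dividend game among the $N$ subsidiaries of an insurance group. The surplus processes are independent Brownian motions with positive drifts, and each subsidiary observes only its own. The first ruin terminates the group. Dividends paid up to and including that moment are kept, and a fraction $\ell\in(0,1]$ of the retained surplus is lost. We prove that an explicit system of $N$ scalar equations decides whether the group can operate. If the system has no solution, then for every initial capital the only Nash equilibrium is a \textit{dividend run}, in which all subsidiaries pay out everything at time zero. If it has a solution and the initial capital reaches explicit levels, there is a best equilibrium in deterministic time-dependent barriers, and these barriers converge to those levels. For identical subsidiaries the criterion is a critical group size. For fixed $\ell$, this size is asymptotic to $2\gamma/(1+\sqrt\ell)^2$ as the ratio $\gamma$ of the squared Sharpe ratio to the discount rate tends to infinity. In the same limit, a manager who imposes a common barrier on sufficiently capitalized subsidiaries preserves almost all of their franchise value whenever $\log N=o(\gamma)$.
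\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An insurer that pays dividends trades present income against the risk of ruin. This trade-off was formulated as a control problem by de Finetti \cite{Finetti}. For a Brownian surplus it is optimal to pay out everything above a constant barrier, see \cite{SLG, AsmussenT}. Later work treats several companies, for instance two insurers that cover each other's deficits \cite{AlbrecherAM, GuSZ}.

Default contagion was brought into this problem by Jin, Liao, Yang and Yu \cite{JLYY}, and reinsurance was added in \cite{QJL}. In the model of \cite{JLYY}, the credit default of one subsidiary raises the default intensities of the others. The optimal barriers depend on the default state, and for two subsidiaries the barrier of the survivor falls after a default \cite[Corollary 3.5]{JLYY}. The default risk is exogenous there. No dividend decision affects another subsidiary, so the value function separates. Recovery at default and default risk that depends on the surplus are left open in \cite[Section 6]{JLYY}.

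The comparison of barriers in \cite{JLYY} suggests a feedback as soon as ruin itself is contagious. A subsidiary that fears contagion lowers its barrier. It is then ruined sooner, which gives the others a reason to lower their barriers too. The present paper determines exactly when this feedback settles and when it destroys the group.

We consider subsidiaries with independent Brownian surplus processes. Each observes only its own surplus and pays dividends in the interest of its own shareholders. They are linked by cross-default: the first ruin terminates all of them, and a positive fraction of the retained surplus is lost. Dividends paid at that instant are kept, so simultaneous liquidation at time zero is always an equilibrium. We call it the run, and we ask whether any other equilibrium exists.

Theorem \ref{main} answers this question by an explicit \textit{balance equation} in $\mathbb R^N$. If that equation has no solution, the run is the only equilibrium among all adapted, possibly randomized, singular controls, however large the initial capital is. If it has a solution and the capital is sufficient, there is a best equilibrium in barrier strategies, with explicit long-run barriers. No equilibrium operates for a while and then stops at a finite deadline. The theorem allows heterogeneous subsidiaries and, in a mean field form, any irreducible contagion network. For identical subsidiaries it gives a critical group size that is asymptotically linear in $\gamma$, the squared Sharpe ratio divided by the discount rate (Corollary \ref{size}). With sufficient capital, a group manager can sustain groups of any size $e^{o(\gamma)}$ at almost no loss as $\gamma\to\infty$ (Proposition \ref{manager}).

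The closest dividend games in continuous time are those of De Angelis, Gensbittel and Villeneuve \cite{DGV} and of Ekstr\"om and Lindensj\"o \cite{EL}. In \cite{DGV}, two firms are driven by one Brownian motion, and each gains from the ruin of the other. In \cite{EL}, the players extract at bounded rates from a single reserve, and the threshold of the equilibrium constructed there vanishes when there are many players. Those papers construct particular equilibria, whereas we must also exclude all equilibria other than the run. The idea that payouts impose an externality on connected firms appears in the banking model of Acharya, Le and Shin \cite{ALS}. Blow-ups caused by contagious ruin are studied in \cite{NS, HLS}, where a default mechanically lowers the capital of the survivors. In our model the collapse is caused by anticipation, and it takes place before any loss has occurred.

The main difficulty is that an unknown equilibrium produces discount factors with no a priori regularity. We proceed in three steps. First, we characterize the best response to an arbitrary law of the contagion time. This extends the link between dividends and optimal stopping that De Angelis and Ekstr\"om \cite{DE} found for a finite horizon, and our proof uses Siegmund duality \cite{Siegmund}. Second, we show that the game is monotone when survival functions are ordered by their hazard rates. Here we adapt a discounting argument of Quah and Strulovici \cite{QS} and the path switching of Karlin and McGregor \cite{KM}. Existence then follows from Tarski's theorem \cite{Tarski}, as in other monotone games of singular control \cite{DF}. Third, we prove an a priori estimate: in an equilibrium other than the run, no survival probability can fall quickly. This estimate turns a divergence of the feedback in the distant future into liquidation at time zero.

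Section \ref{sec:form} describes the model and states the results. Section \ref{sec:one} treats one subsidiary, and Section \ref{sec:many} proves the a priori estimate. The main theorem is proved in Section \ref{sec:proof}, and Section \ref{sec:concl} concludes. The estimates on the group size are derived in Appendix \ref{appx}.

\section{Model Formulation}\label{sec:form}

Let $(\Omega,\mathcal F,\PP)$ carry independent filtrations $\mathbb F^1,\ldots,\mathbb F^N$ that satisfy the usual conditions, and let $W_i$ be an $\mathbb F^i$-Brownian motion. The filtration $\mathbb F^i$ is the information of subsidiary $i$. It may be larger than the filtration of $W_i$, so private randomization is allowed. Put
\[
B_i(t):=a_it+b_iW_i(t),\qquad a_i>0,\quad b_i>0,
\]
and let $\mathbf x=(x_1,\ldots,x_N)\in(0,\infty)^N$ be the initial surplus.

A \textit{strategy} is an $\mathbb F^i$-adapted, nondecreasing, right-continuous process $D_i$ with $D_i(0-)=0$. It is the dividend plan that subsidiary $i$ follows while the group exists. Its ruin time and surplus are
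\begin{equation}\label{surplus}
\tau_i:=\inf\{t\geq0:x_i+B_i(t)-D_i(t)\leq0\},\qquad X_i(t):=x_i+B_i(t\wedge\tau_i)-D_i(t),
\end{equation}
with $X_i(0-):=x_i$. We require $D_i(t)=D_i(t\wedge\tau_i)$ and $X_i\geq0$. In particular, paying out the whole surplus counts as ruin. We write $S_i(t):=\PP(\tau_i>t)$. The \textit{barrier strategy} for a function $m:[0,\infty)\to[0,\infty]$ is
\begin{equation}\label{barrier}
D_i^m(t):=\sup_{0\leq s\leq t\wedge\tau_i}\big(x_i+B_i(s)-m(s)\big)^+.
\end{equation}
It satisfies the requirements above whenever $m$ is lower semicontinuous (lsc).

Under \textit{cross-default}, $N\geq2$ and subsidiary $i$ is wound up at $\sigma_i:=\min_{j\neq i}\tau_j$. Its shareholders then lose a fraction $\ell\in(0,1]$ of the retained surplus. The time $\sigma_i$ is independent of $\mathbb F^i$, and
\begin{equation}\label{G}
G_i(t):=\PP(\sigma_i>t)=\prod_{j=1}^NS_j(t)^{\kappa_{ij}},
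\end{equation}
where $\kappa_{ij}=\mathbf 1_{\{i\neq j\}}$ and $0^0:=1$. An independent external credit event of intensity $\lambda\geq0$ may also end the group, without recovery. If $r>0$ is the interest rate and $\rho:=r+\lambda$, the payoff of subsidiary $i$ is
\begin{equation}\label{payoff}
J_i:=\E\left[\int_{[0,\sigma_i]}e^{-\rho t}dD_i(t)+(1-\ell)e^{-\rho\sigma_i}X_i(\sigma_i)\mathbf 1_{\{\sigma_i<\infty\}}\right].
\end{equation}
A profile $(D_1,\ldots,D_N)$ is an \textit{equilibrium} if each $D_i$ maximizes \eqref{payoff} over all strategies, with the law \eqref{G} of $\sigma_i$ held fixed. Under cross-default this is a Nash equilibrium of the $N$-player game.

We allow \eqref{G} to hold with any nonnegative matrix $\kappa$ that is irreducible, meaning that for all $i,j$ there is $n\geq1$ with $(\kappa^n)_{ij}>0$. The time $\sigma_i$ is still independent of $\mathbb F^i$. This describes a mean field game with $N$ classes of firms, in which a firm of class $i$ defaults with intensity $\sum_j\kappa_{ij}(-S_j'/S_j)$.

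The \textit{run} is the profile with $D_i(0)=x_i$ for all $i$. It gives $\sigma_i=0$, so it is an equilibrium with $J_i=x_i$. An equilibrium is a \textit{going concern} if, for every $i$, the strategy $D_i$ is of the form \eqref{barrier} with a deterministic, strictly positive, lsc barrier, $S_i(t)>0$ for all $t$, and $J_i>x_i$.

The criterion involves two explicit functions. For $\xi\geq0$, let $\theta_1>0>-\theta_2$ be the roots of $\frac12b_i^2\vartheta^2+a_i\vartheta=\rho+\xi$. Let $M_i(\xi)>0$ be the unique solution $M$ of
\begin{equation}\label{M}
\theta_1^2e^{\theta_2M}-\theta_2^2e^{-\theta_1M}=(\theta_2^2-\theta_1^2)\frac{(1-\ell)\xi}{\rho+\ell\xi}.
\end{equation}
This is the optimal barrier against a constant contagion intensity $\xi$, see Lemma \ref{compm}. For $\ell=1$ it is the classical barrier with discount rate $\rho+\xi$. For $\ell<1$ it corresponds to the dividend problem with a reward for survival \cite{SLG,TA}.

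For $m>0$, let $K_i(m)$ be the smallest eigenvalue of $-\frac12b_i^2f''-a_if'$ on $(0,m)$ with $f(0)=f'(m)=0$. This is the long-run ruin rate under the constant barrier $m$. Explicitly,
\begin{equation}\label{K}
K_i(m)=\frac{a_i^2}{2b_i^2\chi^2},\qquad\text{where }\chi>0\text{ solves }\int_0^\infty\frac{\chi\,dt}{\chi+\cosh t}=\frac{a_im}{b_i^2}.
\end{equation}
Indeed, for $\chi=\cosh\psi$ the integral equals $\psi\coth\psi$, and the positive eigenfunction is $e^{-a_iy/b_i^2}\sinh(\psi y/m)$. For $\chi=\cos\psi$ the hyperbolic functions become trigonometric, and $\chi=1$ is the limiting case. With $k_i(\xi):=K_i(M_i(\xi))$, the \textit{balance equation} is
\begin{equation}\label{balance}
\xi_i=\sum_{j=1}^N\kappa_{ij}k_j(\xi_j),\qquad i=1,\ldots,N.
\end{equation}

\begin{thm}\label{main}
Let $a_i,b_i,\rho>0$ and $\ell\in(0,1]$, and let $\kappa$ be irreducible.
\begin{itemize}
\item[(i)] Every equilibrium is either the run or a going concern. There is $\underline x>0$, depending only on these parameters, such that a going concern requires $\min_ix_i\geq\underline x$.
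\item[(ii)] If \eqref{balance} has no solution in $[0,\infty)^N$, then the run is the only equilibrium for every $\mathbf x$.
\item[(iii)] If \eqref{balance} has a solution, it has a least one, $\xi^*$. Suppose that $x_i\geq M_i(\xi_i^*)$ for all $i$. Then there is a going concern whose barriers satisfy
\[
M_i(\xi_i^*)\leq m_i^*(t)\leq M_i(0),\qquad\lim_{t\to\infty}m_i^*(t)=M_i(\xi_i^*).
\]
Among all equilibria it gives every subsidiary the highest barrier and the highest payoff.
\end{itemize}
\end{thm}

Put $\gamma_i:=a_i^2/(b_i^2\rho)$. We omit the index when all subsidiaries have the same $a$ and $b$.

\begin{cor}\label{size}
For identical subsidiaries under cross-default, a going concern exists for some $\mathbf x$ if and only if
\[
N-1\leq\kappa_c:=\max_{\xi\geq0}\frac{\xi}{k(\xi)}.
\]
The number $\kappa_c$ is finite and depends only on $\gamma$ and $\ell$. For fixed $\ell$,
\[
\kappa_c\sim\frac{2\gamma}{(1+\sqrt\ell)^2}\qquad\text{as }\gamma\to\infty.
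\]
If $\ell=1$, then $2\gamma/\pi^2\leq\kappa_c<\gamma/2$ for every $\gamma$. Moreover, for $\ell=1$, heterogeneous subsidiaries and any irreducible $\kappa$, the run is the only equilibrium whenever the matrix $(\kappa_{ij}/\gamma_j)$ has spectral radius at least $1/2$.
\end{cor}

As an illustration, take $\ell=1$ and the values $a=0.1$, $b=0.07$, $r=0.05$, $\lambda=0.02$ of the first subsidiary in the example of \cite{JLYY}. Then $\gamma\approx29.2$. The bounds show that six such subsidiaries can operate and that sixteen must run. A numerical evaluation gives $\kappa_c\approx10.7$, which places the change between eleven and twelve.

We call $J_i-x_i$ the \textit{franchise value}. It is zero in the run. The next result shows that, for large $\gamma$, this loss is due to decentralization.

\begin{prop}\label{manager}
Consider identical subsidiaries under cross-default, with $\gamma\geq2$. Every profile satisfies $J_i-x_i\leq a/\rho$. If all subsidiaries use the constant barrier $m=\frac{b^2}{2a}\log(N\gamma^2)$ and $\min_ix_i\geq m$, then
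\[
J_i-x_i\geq\frac a\rho\left(1-\frac{30+\log(N\gamma^2)}{2\gamma}\right).
\]
\end{prop}

\section{Analysis of Best Responses: One Subsidiary}\label{sec:one}

In this section we drop the index $i$. The function $G:[0,\infty)\to[0,1]$ is nonincreasing and right-continuous, with $G(0-):=1$, and is otherwise arbitrary.

\subsection{\textit{Auxiliary Results}}
Define
\[
\beta(t):=e^{-\rho t}G(t-),\qquad\mu(dt):=\rho\beta(t)dt-\ell e^{-\rho t}dG(t),\qquad p(t):=\mu([t,\infty)).
\]
For a nonincreasing, left-continuous function $\phi$ with exponential decay, let $|d\phi|$ be the measure that gives mass $\phi(t)$ to $[t,\infty)$. Then
\begin{equation}\label{mubeta}
\ell\,|d\beta|\leq\mu\leq|d\beta|.
\end{equation}
Thus $p$ and $\beta-p$ are nonnegative, nonincreasing and left-continuous. We extend $\beta$ and $p$ to negative times by their values at $0$.

Since $\int\phi\,dD=\int D\,|d\phi|$, formula \eqref{surplus} gives
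\begin{equation}\label{parts}
\E\int_{[0,\infty)}\phi\,dD=\phi(0)x+\E\left[a\int_0^\tau\phi\,dt-\int_{[0,\infty)}X\,|d\phi|\right].
\end{equation}
Taking $\phi=\beta$ and adding the recovery term, we obtain $J=x+F(D)$, where
\begin{equation}\label{F}
F(D):=\E\left[a\int_0^\tau\beta\,dt-\int_{[0,\infty)}X\,d\mu\right].
\end{equation}

Let $\theta:=2a/b^2$. For $y\geq0$ put $L_s:=(\max_{v\leq s}B(v)-y)^+$ and $R_s:=y-B(s)+L_s$. We indicate the starting point by writing $\PP_y$ and $\E_y$. The process $R$ is a Brownian motion with drift $-a$, reflected at $0$. The process $e^{\theta R}-\theta L$ is a martingale, and $\E_yL_s\leq as+b\sqrt s$. Hence
\[
A^t_s:=\theta\int_0^s\beta(t+v)dL_v-\int_{[0,s)}e^{\theta R_v}\mu(t+dv),\qquad s\in[0,\infty],
\]
has integrable total variation. With $\nu$ ranging over the stopping times of $B$, define
\[
u(t,y):=e^{-\theta y}\sup_\nu\E_y[A^t_\nu],\qquad m(t):=\inf\{y\geq0:u(t,y)=0\}\in[0,\infty].
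\]
We call $m$ the \textit{barrier of $G$}. Bounded stopping times suffice in the supremum, and integration by parts shows that $U:=u+p$ satisfies
\begin{equation}\label{U}
U(t,y)=e^{-\theta y}\sup_{\nu\text{ bounded}}\E_y\left[p(t+\nu)e^{\theta R_\nu}+\theta\int_0^\nu(\beta-p)(t+s)dL_s\right].
\end{equation}
Finally, put $Q_hg(y):=e^{-\theta y}\E_y[e^{\theta R_h}g(R_h)]$, and note that $Q_h1\geq1$.

\begin{lem}\label{propu}
\begin{itemize}
\item[(a)] The function $y\mapsto e^{\theta y}u(t,y)$ is nonnegative, continuous and nonincreasing. In particular, $u(t,y)=0$ if and only if $y\geq m(t)$. Moreover,
\begin{equation}\label{ubound}
u(t,0)\leq\theta\,\E_0\int_0^\infty\beta(t+s)dL_s.
\end{equation}
\item[(b)] The function $U(\cdot,y)$ is nonincreasing and left-continuous, and for $h>0$,
\begin{equation}\label{dpp}
U(t,y)\geq Q_hU(t+h,\cdot)(y)+\theta e^{-\theta y}\E_y\int_0^h(\beta-p)(t+s)dL_s.
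\end{equation}
\item[(c)] If $t\geq0$, $\beta(t)>0$ and $y'>m(t)$, then $u(t+h,y')<\mu([t,t+h))$ for all small $h>0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Use the same $B$ for starting points $y<y'$. Then $0\leq R^{y'}-R^y\leq y'-y$, while $L^y-L^{y'}$ is nondecreasing and at most $y'-y$. Hence $\E_y[A_\nu^t]$ is nonincreasing and locally Lipschitz in $y$, uniformly in $\nu$. The choice $\nu=0$ gives $u\geq0$. Dropping the negative term of $A^t$ gives \eqref{ubound}.

(b) Monotonicity follows from \eqref{U}. So does \eqref{dpp}, by the Markov property, if we restrict the supremum to $\nu\geq h$. The Markov property also gives
\[
e^{\theta y}u(t-h,y)\leq\theta\,\E_yL_h+\E_y[e^{\theta R_h}u(t,R_h)].
\]
By (a), the right side tends to $e^{\theta y}u(t,y)$ as $h\downarrow0$. As $p$ is left-continuous, $U(t-,y)\leq U(t,y)$. Monotonicity gives the reverse inequality.

(c) Take $y=m(t)$ in \eqref{dpp}. Using $Q_h1\geq1$ and (a), we get
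\[
\mu([t,t+h))\geq Q_hu(t+h,\cdot)(y)\geq e^{\theta(y'-y)}\PP_y(R_h\leq y')\,u(t+h,y').
\]
The left side is positive by \eqref{mubeta}, because $\beta(t+h)<\beta(t)$. The factor in front of $u(t+h,y')$ exceeds $1$ for small $h$.
\end{proof}

\begin{lem}\label{duality}
Let $\tilde m$ be any lsc barrier, let $X$ and $\tau$ belong to $D^{\tilde m}$, and let $\tilde\nu:=\inf\{s\geq0:R_s\geq\tilde m(s)\}$. For $t,y\geq0$ and nonnegative Borel functions $g$ and $\phi$,
\begin{align}
\PP(X(t)>y)&=\PP_y\big(R_s<\tilde m(t-s)\text{ for all }s\leq t,\ R_t<x\big),\label{dual1}\\
\E\int_0^{X(t)}g(y)dy&=\int_0^xe^{-\theta y}\E_y\big[e^{\theta R_t}g(R_t);\,\tilde\nu>t\big]dy,\label{dual2}\\
a\,\E\int_0^\tau\phi\,dt&=\int_0^xe^{-\theta y}\E_y\left[\theta\int_0^{\tilde\nu}\phi\,dL\right]dy.\label{dual3}
\end{align}
Consequently, $F(D^{\tilde m})=\int_0^xe^{-\theta y}\E_y[A^0_{\tilde\nu}]dy$.
\end{lem}

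\begin{proof}
Before ruin, $X(v)$ is the smaller of $x+B(v)$ and $\min_{s\leq v}[\tilde m(s)+B(v)-B(s)]$. The minimum is attained because $\tilde m$ is lsc. Put
\[
\hat R_s:=\max\Big\{y+B(t-s)-B(t),\ \max_{t-s\leq v\leq t}[B(t-s)-B(v)]\Big\},\qquad s\leq t.
\]
Then $X(t)>y$ if and only if $\hat R_s<\tilde m(t-s)$ for all $s\leq t$ and $\hat R_t<x$. The process $\hat R$ is the process $R$ built from $s\mapsto B(t)-B(t-s)$, which has the law of $B$. This proves \eqref{dual1}.

The diffusion $R$ is reversible with respect to its speed measure $e^{-\theta y}dy$. Integrating \eqref{dual1} against $g(y)dy$ and reversing time gives \eqref{dual2}.

It suffices to prove \eqref{dual3} for $\phi=\mathbf 1_{[0,t_1]}$. Take $g=\eps^{-1}\mathbf 1_{[0,\eps]}$ in \eqref{dual2} and integrate over $t\leq t_1$. As $\eps\downarrow0$, the left side tends to $\E[\tau\wedge t_1]$. It\^o's formula for a primitive of $(1-y/\eps)^+$ shows that
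\[
\eps^{-1}\E_y\int_0^{t_1\wedge\tilde\nu}\mathbf 1_{\{R_t\leq\eps\}}dt\longrightarrow\frac2{b^2}\E_yL_{t_1\wedge\tilde\nu}
\]
uniformly in $y$, and \eqref{dual3} follows. For the last claim, insert \eqref{dual2} with $g=1$ and \eqref{dual3} with $\phi=\beta$ into \eqref{F}.
\end{proof}

\subsection{\textit{Main Result for One Subsidiary}}
Let $w(t,x):=\int_0^xu(t,y)dy$ and $u(\infty,0):=0$.

\begin{prop}\label{best}
We have $\sup_DF(D)=w(0,x)$, and the following statements hold.
\begin{itemize}
\item[(a)] Let $D$ be optimal. Almost surely, on the interval $\{t\geq0:\beta(t)>0\}$, we have $X\leq m$, the measure $dD$ is carried by $\{X=m\}$, and $D$ is given by \eqref{barrier}.
\item[(b)] Let $D$ be optimal. Then for every $t\geq0$,
\begin{equation}\label{foc}
\int_{[t,\infty)}S\,d\mu\leq\E[u(\tau,0);\,\tau>t].
\end{equation}
\item[(c)] If $G$ is continuous and $G(0)=1$, then $m$ is lsc and $D^m$ is optimal.
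\end{itemize}
\end{prop}

\begin{proof}
\textit{Step 1: upper bound.} Put $V(t,x):=w(t,x)+p(t)x$ and $f:=a(\beta-p)$. Let $P_h$ be the semigroup of $x+B$ killed at $0$. Lemma \ref{duality} with $\tilde m=\infty$ shows that $P_hV(t,\cdot)$ has derivative $Q_hU(t,\cdot)$. It also shows that \eqref{dpp} integrates to
\begin{equation}\label{super}
V(t,\cdot)\geq P_hV(t+h,\cdot)+\int_0^hf(t+s)P_s1\,ds.
\end{equation}
Let $\varphi_\eps$ be a smooth probability density supported in $(0,\eps)$, and set
\[
V^\eps(t,\cdot):=\int\varphi_\eps(s)P_\eps V(t-s,\cdot)\,ds.
\]
This function is smooth and nonnegative, it vanishes at $x=0$, and $V_x^\eps$ is bounded for $t\geq0$. Apply the same averaging to \eqref{super} and let $h\downarrow0$. As $f$ and $U$ are nonincreasing in time, we find
\[
V_t^\eps+aV_x^\eps+\tfrac12b^2V_{xx}^\eps+fP_\eps1\leq0,\qquad V_x^\eps(t,\cdot)\geq Q_\eps U(t,\cdot),\qquad V^\eps(t,\cdot)\leq V(t-2\eps,\cdot).
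\]
By Lemma \ref{propu}, $Q_\eps U(t,\cdot)\to U(t,\cdot)$ and $V(t-2\eps,\cdot)\to V(t,\cdot)$ pointwise as $\eps\downarrow0$.

Let $D$ be any strategy, $D^c$ its continuous part, and $\nu$ a bounded stopping time. Apply It\^o's formula to $V^\eps(t,X(t))$ from time $\nu$, including the payment at $\nu$, and use Fatou's lemma as $\eps\downarrow0$. Then subtract \eqref{parts}, started at $\nu$, with $\phi=p$. The result is
\begin{equation}\label{verif}
w(\nu,X(\nu-))\geq\E\left[a\int_\nu^{\tau\vee\nu}\beta\,dt-\int_{[\nu,\infty)}X\,d\mu+I_\nu\,\Big|\,\mathcal F_\nu\right],
\end{equation}
where
\[
I_\nu:=\int_\nu^\infty u(t,X(t))dD^c(t)+\sum_{t\geq\nu}\int_{X(t)}^{X(t-)}u(t,y)dy\geq0.
\]

\textit{Step 2: almost optimal barriers.} Choose increasing finite sets $\Pi_n\subset[0,\infty)$ whose union is dense and contains all atoms of $\mu$. Define $u_n$ like $u$, under the restriction $t+\nu\in\Pi_n\cup\{\infty\}$. Rounding $t+\nu$ up to this set gives stopping times $\nu_n$ with $A^t_{\nu_n}\to A^t_\nu$. Hence $u_n\uparrow u$.

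For $t\in\Pi_n$, the proof of Lemma \ref{propu}(a) shows that the zero set of $u_n(t,\cdot)$ has the form $[m_n(t),\infty)$, possibly empty. Put $m_n:=\infty$ off $\Pi_n$, so that $m_n$ is lsc. By backward induction it is optimal in the restricted problem to stop when $R_s\geq m_n(t+s)$. By Lemma \ref{duality}, the barrier $m_n$, used from any initial point $(t,x)$, therefore earns $\int_0^xu_n(t,y)dy$. This increases to $w(t,x)$. Together with \eqref{verif}, it gives $\sup_DF(D)=w(0,x)$.

\textit{Step 3: a perturbation.} Let $D$ be optimal. Fix $t,y'\geq0$ and $\eps,h>0$, and put
\[
\mathcal E:=\{X(t)>y'+\eps\},\qquad\nu:=\inf\{s\geq t:X(s)\leq y'+\eps\}\wedge(t+h).
\]
On $\mathcal E$ we have $\nu>t$ and $X(\nu-)\geq y'+\eps$. Modify $D$ on $\mathcal E$ by paying an additional $\eps$ at time $t$, copying the payments of $D$ on $(t,\nu)$, and using the barrier $m_n$ from time $\nu$ on. This does not increase $F$. We bound the continuation of $D$ by \eqref{verif} and let $n\to\infty$, which gives
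\[
\E\big[\eps\mu([t,\nu))+w(\nu,X(\nu-)-\eps)-w(\nu,X(\nu-));\,\mathcal E\big]\leq0.
\]
Since $u$ is nonincreasing in $y$, it follows that
\begin{equation}\label{perturb}
\E[\mu([t,\nu));\,\mathcal E]\leq\E[u(\nu,y');\,\mathcal E].
\end{equation}

\textit{Step 4: proof of (a).} Let $\beta(t)>0$ and $y'>m(t)$. For small $h$, Lemma \ref{propu}(c) and \eqref{perturb} force $\PP(\mathcal E)=0$. Thus $X(t)\leq m(t)$ almost surely. For each rational $c$, the set $\{t:\beta(t)>0,\ m(t)<c\}$ has a countable subset such that each of its other points is a limit from the right of this subset. By right-continuity, $X\leq m$ holds simultaneously on $\{\beta>0\}$.

Next, \eqref{verif} with $\nu=0$ gives $I_0=0$. Hence $X(t)\geq m(t)$ for $dD$-almost every $t$, including the jump times.

Let $\bar D$ be the right side of \eqref{barrier}, with $\tau$ the ruin time of $D$. The bound $X\leq m$ gives $D\geq\bar D$ on $\{\beta>0\}$. Suppose that $D(t)>\bar D(t)$ for some $t\leq\tau$ in this interval. The set $\{s\leq t:D(s)>\bar D(t)\}$ then has positive $dD$-measure, and $X<m$ on it. This is a contradiction.

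\textit{Step 5: proof of (b).} Take $y'=0$ in \eqref{perturb}, and let $h\uparrow\infty$ and $\eps\downarrow0$. Then $\mathcal E\uparrow\{\tau>t\}$ and $\nu\uparrow\tau$ on this event. By Lemma \ref{propu}, $u(\cdot,0)$ is bounded on $[0,\infty)$, left-continuous, and tends to $0$ at infinity. The limit of \eqref{perturb} is \eqref{foc}, since $\E[\mu([t,\tau));\tau>t]=\int_{[t,\infty)}S\,d\mu$.

\textit{Step 6: proof of (c).} Now $\beta$ and $p$ are continuous, so \eqref{U} is a supremum of continuous functions. Together with Lemma \ref{propu}, this shows that $u$ is continuous. Hence $m$ is lsc. A process that is continuous on $[0,\infty]$ and dominated by an integrable variable is optimally stopped when it first meets its Snell envelope, see \cite[Theorem D.12]{KS}. The Snell envelope of $A^t$ is $A^t_s+e^{\theta R_s}u(t+s,R_s)$. So $\inf\{s:R_s\geq m(t+s)\}$ attains the supremum defining $u(t,y)$, and Lemma \ref{duality} gives $F(D^m)=w(0,x)$.
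\end{proof}

\subsection{\textit{Comparison Results}}
The next two lemmas are the two halves of the feedback. More contagion lowers the barrier, and a lower barrier raises the ruin rate.

\begin{lem}\label{compm}
Let $G=e^{-H}$ and $\tilde G=e^{-\tilde H}$, where $H$ and $\tilde H$ are finite, continuous and vanish at $0$. If $H-\tilde H$ is nondecreasing on $[t_0,\infty)$, then $u/\beta\leq\tilde u/\tilde\beta$ and $m\leq\tilde m$ for $t\geq t_0$. If $H(t)=\xi t$, then $m\equiv M(\xi)$.
\end{lem}

\begin{proof}
Fix $t\geq t_0$ and $y$, and let $\nu$ be optimal for $u(t,y)$. The function $\phi(s):=\tilde\beta(t+s)/\beta(t+s)$ is nondecreasing. Since $\mu=\beta(\rho\,dt+\ell\,dH)$, we have $d\tilde A^t\geq\phi\,dA^t$. By optimality of $\nu$,
\[
\E_y\int_0^\nu\phi(s\wedge n)dA^t_s=\phi(0)\E_y[A^t_\nu]+\int_0^n\E_y[A^t_\nu-A^t_{s\wedge\nu}]d\phi(s)\geq\phi(0)\E_y[A^t_\nu].
\]
Let $n\to\infty$, using monotone convergence for each of the two terms of $A^t$. The positive term has a finite limit. We obtain $\E_y[\tilde A_\nu^t]\geq\phi(0)\E_y[A_\nu^t]$, which proves the first claim.

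For the second claim, put $q:=\rho+\xi$, $c:=\rho+\ell\xi$ and $M:=M(\xi)$. Define
\[
\bar u(y):=\frac cq\left(\frac{\theta_2e^{\theta_1(y-M)}+\theta_1e^{-\theta_2(y-M)}}{\theta_1+\theta_2}-1\right)\mathbf 1_{\{y<M\}}.
\]
This function is $C^1$, it is positive on $[0,M)$, and $\frac12b^2\bar u''+a\bar u'-q\bar u=c\mathbf 1_{\{y<M\}}$. Since $\theta=\theta_2-\theta_1$, equation \eqref{M} says that $\bar u'(0)+\theta\bar u(0)=-\theta$. By It\^o's formula, $A^0_s+e^{-qs+\theta R_s}\bar u(R_s)$ is a supermartingale, and it is a martingale until $R$ enters $[M,\infty)$. Therefore $u(t,y)=e^{-qt}\bar u(y)$.
\end{proof}

It follows that $M$ is nonincreasing. By \eqref{M} and \eqref{K}, $M$ is continuous, and $k$ is continuous, positive and nondecreasing.

For any lsc barrier $m$ and $x\in(0,\infty]$, let $S^{m,x}(t)$ be the right side of \eqref{dual1} for this barrier and $y=0$. For finite $x$ it is the survival function of $D^m$.

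\begin{lem}\label{compS}
Let $S=S^{m,x}$ and $\tilde S=S^{\tilde m,\tilde x}$, where $m\leq\tilde m$ and $x\leq\tilde x$. Then
\begin{equation}\label{hr}
S(t+h)\tilde S(t)\leq S(t)\tilde S(t+h),\qquad t,h\geq0.
\end{equation}
Moreover, for every constant $\bar m>0$ the following statements hold.
\begin{itemize}
\item[(a)] If $m\geq\bar m$ and $x\geq\bar m$, then $S(0)=1$ and $e^{K(\bar m)t}S(t)$ is nondecreasing.
\item[(b)] If $m\leq\bar m$ on some $[t_0,\infty)$ and $K'<K(\bar m)$, then $e^{K't}S(t)$ is eventually nonincreasing.
\end{itemize}
\end{lem}

\begin{proof}
Let $R^1$ and $R^2$ be independent copies of $R$ started at $0$. The left side of \eqref{hr} is the probability that $R^1$ satisfies the constraints in \eqref{dual1} for $(m,x,t+h)$ and $R^2$ satisfies those for $(\tilde m,\tilde x,t)$. Exchange the paths $s\mapsto R^1_{h+s}$ and $s\mapsto R^2_s$, $s\leq t$, after their first meeting, if there is one. By the strong Markov property this preserves the joint law. Before the meeting, $R^2_s<R^1_{h+s}$, so on the event above both paths satisfy the stricter constraints. After the exchange, the second path therefore satisfies the constraints for $(m,x,t)$, and the first satisfies those for $(\tilde m,\tilde x,t+h)$. This proves \eqref{hr}.

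Let $\Psi:=S^{\bar m,\bar m}$, the survival function under the constant barrier $\bar m$. Its Sturm--Liouville expansion gives $t^{-1}\log\Psi(t)\to-K(\bar m)$. Take $\tilde x=\infty$, and let $\tilde m=\infty$ on $[0,t_0)$ and $\tilde m=\bar m$ on $[t_0,\infty)$. Then $\tilde S(t)=\Psi(t-t_0)$ for $t\geq t_0$. By \eqref{hr}, $\Psi(t)/\Psi(t-t_0)$ is nonincreasing for every $t_0$. So $\log\Psi$ is concave, and its slope decreases to $-K(\bar m)$. By \eqref{hr} again, $S/\Psi$ is nondecreasing in case (a), and $S(t)/\Psi(t-t_0)$ is nonincreasing for $t\geq t_0$ in case (b). Both claims follow.
\end{proof}

\section{Analysis of Equilibria: Multiple Subsidiaries}\label{sec:many}

Fix an arbitrary equilibrium. Let $\beta_i,\mu_i,u_i,m_i$ be the objects of Section \ref{sec:one} for $G_i$, and define the deadline
\[
T:=\inf\{t\geq0:S_j(t)=0\text{ for some }j\}\in[0,\infty].
\]
We have $\beta_i>0$ on $[0,T)$ and $\beta_i(0)=1$. Constants in this section depend only on the parameters listed in Theorem \ref{main}. They do not depend on $\mathbf x$ or on the equilibrium.

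The first lemma says that a subsidiary that expects contagion soon is itself ruined soon.

\begin{lem}\label{spread}
There is a constant $C$ with the following property. If $\beta_i(t)>0$, $\delta\in[0,1]$ and $\zeta_i:=G_i(t+\delta)/G_i(t-)$, then
\[
\sup_{s\geq t}u_i(s,0)\leq C(\sqrt\delta+\zeta_i)\beta_i(t),\qquad S_i(t+\delta)\leq C(\sqrt\delta+\zeta_i)S_i(t).
\]
\end{lem}

\begin{proof}
For $s\geq t$ and $v\geq0$ we have $\beta_i(s+v)\leq\beta_i(t)(\mathbf 1_{\{v\leq\delta\}}+\zeta_ie^{-\rho v})$. The first bound follows from \eqref{ubound} and $\E_0L_v\leq a_iv+b_i\sqrt v$. By \eqref{mubeta} and \eqref{foc},
\[
\ell(1-\zeta_i)\beta_i(t)S_i(t+\delta)\leq\int_{[t,t+\delta]}S_i\,d\mu_i\leq S_i(t)\sup_{s\geq t}u_i(s,0).
\]
As $\zeta_iS_i(t+\delta)\leq\zeta_iS_i(t)$, the second bound follows after enlarging $C$.
\end{proof}

\begin{lem}\label{deadline}
If $T<\infty$, then $S_i(T)=0$ for all $i$. If $T>0$, then each $S_i$ is continuous on $[0,T)$ and $S_i(0)=1$.
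\end{lem}

\begin{proof}
Let $T<\infty$. By right-continuity, $S_j(T)=0$ for some $j$. If $\kappa_{ij}>0$, then $G_i(T)=0$. Apply Lemma \ref{spread} with $t=\delta=0$ if $T=0$, and with $t=T-\delta$ and $\delta\downarrow0$ otherwise. It gives $S_i(T)=0$. By irreducibility this extends to all $i$.

Let $T>0$. Proposition \ref{best}(a) applies on $[0,T)$. The value $X_i(0)=x_i\wedge m_i(0)$ is deterministic, so $S_i(0)=1$. Let $0<t<T$. If $m_i(t)=0$ or $\liminf_{s\uparrow t}m_i(s)=0$, then $X_i(t)=0$ almost surely, which is false. Hence $m_i$ is bounded away from $0$ on some interval $[t',t]$ with $t'<t$. Dividends are paid only at the barrier. So on $\{\tau_i=t\}$ there is a rational $s<t$ such that nothing is paid on $(s,t]$, and then $X_i(s)+B_i(t)-B_i(s)=0$. This has probability zero.
\end{proof}

We can now prove the a priori estimate. When the end of the group is near, \eqref{foc} forces each subsidiary to accept a risk of ruin much larger than its risk of contagion. This cannot hold for all subsidiaries at once.

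\begin{prop}\label{apriori}
There is a constant $\delta_0\in(0,1)$ such that
\begin{equation}\label{slow}
S_j(t+\delta_0)\geq\delta_0S_j(t)\qquad\text{for all }j\text{ and all }t\in[0,T).
\end{equation}
In particular, $T=0$ or $T=\infty$.
\end{prop}

\begin{proof}
Let $0<\delta\leq1/e$, and suppose that $S_j(t+\delta)<\delta S_j(t)$ for some $j$ and $t<T$. Put $\eta_n:=S_n(t+\delta)/S_n(t)$. By Lemmas \ref{spread} and \ref{deadline},
\[
\zeta_i=\prod_n\eta_n^{\kappa_{in}},\qquad\eta_i\leq C(\sqrt\delta+\zeta_i),\qquad\eta_j<\delta.
\]
Every $i$, including $j$, is joined to $j$ by a path of between $1$ and $N$ positive entries of $\kappa$. Following these paths backwards from $j$, we see that all $\zeta_i$ are small when $\delta$ is small. Lemma \ref{spread} then gives
\begin{equation}\label{smallu}
\sup_{s\geq t}u_i(s,0)\leq\omega(\delta)\beta_i(t),\qquad i=1,\ldots,N,
\end{equation}
where $\omega$ depends only on the parameters and $\omega(0+)=0$.

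On $[t,T)$ the functions $Y_n(s):=\log(S_n(t)/S_n(s))$ are continuous and nondecreasing. Define
\[
t_1:=\inf\{s\in[t,T):\max_nY_n(s)\geq1\}\wedge T,\qquad\Delta:=\max_nY_n(t_1-)\leq1.
\]
Then $t<t_1\leq t+\delta$. Choose $n$ with $Y_n(t_1-)=\Delta$, and then $i$ with $\kappa_{in}>0$. On $[t,t_1)$ we have
\[
\mu_i\geq\beta_i(\rho\,ds+\ell\kappa_{in}\,dY_n),\qquad S_i\beta_i\geq c_0S_i(t)\beta_i(t),
\]
where $c_0:=\exp(-1-\rho-\|\kappa\|)$ and $\|\kappa\|$ is the largest row sum of $\kappa$. Therefore
\begin{equation}\label{lower}
\int_{[t,\infty)}S_i\,d\mu_i\geq c_0\big(\rho(t_1-t)+\ell\kappa_{in}\Delta\big)S_i(t)\beta_i(t).
\end{equation}

By Lemma \ref{deadline}, $\beta_i=0$ on $(T,\infty)$. So \eqref{ubound} gives $u_i(s,0)=0$ for $s\geq T$. Moreover, $\PP(t<\tau_i<T)\leq\Delta S_i(t)$. This is trivial if $\Delta=1$. If $\Delta<1$, then $t_1=T$ and it follows from $1-e^{-Y_i(T-)}\leq\Delta$. With \eqref{smallu} we obtain
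\begin{equation}\label{upper}
\E[u_i(\tau_i,0);\,\tau_i>t]\leq\omega(\delta)\Delta\,S_i(t)\beta_i(t).
\end{equation}
Choose $\delta_0\leq1/e$ such that $\omega(\delta_0)$ is at most $c_0\ell$ times the smallest positive entry of $\kappa$. For $\delta=\delta_0$, the bounds \eqref{lower} and \eqref{upper} contradict \eqref{foc}, because $t_1>t$. This proves \eqref{slow}.

If $0<T<\infty$, then \eqref{slow} with $t$ close to $T$ contradicts $S_j(T)=0$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Phi(\xi)$ be the right side of \eqref{balance}. The map $\Phi$ is continuous and preserves the componentwise order. If $\Phi(\hat\xi)\leq\hat\xi$ for some $\hat\xi\in[0,\infty)^N$, the iterates $\Phi^n(0)$ increase to a solution $\xi^*\leq\hat\xi$ of \eqref{balance}, and it is the least solution.

\textit{Step 1: proof of (i).} Consider an equilibrium. If $T=0$, it is the run by Lemma \ref{deadline}. Otherwise $T=\infty$ by Proposition \ref{apriori}. Each $H_i:=-\log G_i$ is then finite and continuous, with $H_i(0)=0$. By Proposition \ref{best}, $m_i$ is lsc and $D_i=D_i^{m_i}$. The barrier is strictly positive because $S_i>0$, and $m_i\leq M_i(0)$ by Lemma \ref{compm}. Since $m_i(0)>0$, we have $J_i-x_i=\int_0^{x_i}u_i(0,y)dy>0$. So the equilibrium is a going concern. Finally, \eqref{slow} gives
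\[
\delta_0\leq S_j(\delta_0)\leq\PP\big(x_j+B_j(s)>0\text{ for all }s\leq\delta_0\big).
\]
The right side tends to $0$ as $x_j\downarrow0$, which yields $\underline x$.

\textit{Step 2: proof of (ii).} For a going concern, define
\[
h_j:=\sup\{h\geq0:e^{ht}S_j(t)\text{ is eventually nonincreasing}\},\qquad\hat\xi_i:=\sum_j\kappa_{ij}h_j.
\]
By \eqref{slow}, $h_j\leq\delta_0^{-1}\log(1/\delta_0)<\infty$. Let $\xi=0$ or $0<\xi<\hat\xi_i$. Then $H_i(t)-\xi t$ is eventually nondecreasing. Lemma \ref{compm} gives $m_i(t)\leq M_i(\xi)$ for large $t$, and Lemma \ref{compS}(b) gives $h_i\geq k_i(\xi)$. By continuity,
\begin{equation}\label{limit}
\limsup_{t\to\infty}m_i(t)\leq M_i(\hat\xi_i),\qquad h_i\geq k_i(\hat\xi_i).
\end{equation}
Hence $\Phi(\hat\xi)\leq\hat\xi$, so \eqref{balance} is solvable and $\xi^*\leq\hat\xi$. Together with (i), this proves (ii).

\textit{Step 3: existence in (iii).} Let $\mathcal M$ be the set of vectors $\mathbf m$ of lsc functions with $M_i(\xi_i^*)\leq m_i\leq M_i(0)$. It has a least element and is closed under pointwise suprema, so it is a complete lattice. For $\mathbf m\in\mathcal M$, put $S_j:=S_j^{m_j,x_j}$, define $G_i=e^{-H_i}$ by \eqref{G}, and let $\Gamma_i(\mathbf m)$ be the barrier of $G_i$.

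Since $x_j\geq M_j(\xi_j^*)$, Lemma \ref{compS}(a) shows that $-\log S_j$ vanishes at $0$ and is Lipschitz with constant $k_j(\xi_j^*)$. By \eqref{balance}, both $H_i(t)$ and $\xi_i^*t-H_i(t)$ are nondecreasing. Proposition \ref{best}(c) and Lemma \ref{compm} then show that $\Gamma$ maps $\mathcal M$ into itself. If $\mathbf m\leq\tilde{\mathbf m}$, then $H_i-\tilde H_i$ is nondecreasing by \eqref{hr}, and so $\Gamma(\mathbf m)\leq\Gamma(\tilde{\mathbf m})$.

By Tarski's theorem \cite{Tarski}, an order-preserving map $\Gamma$ of a complete lattice has a fixed point $\mathbf m^*$ that dominates every $\mathbf m$ with $\mathbf m\leq\Gamma(\mathbf m)$. By Proposition \ref{best}(c), the barriers $m_i^*$ form an equilibrium. It is not the run, so it is a going concern. From \eqref{limit} and $\hat\xi\geq\xi^*$ we obtain $m_i^*(t)\to M_i(\xi_i^*)$.

\textit{Step 4: maximality in (iii).} Let $\mathbf m$ be the barriers found in Step 1 for any going concern, and put $m_i':=m_i\vee M_i(\xi_i^*)$. Then $\mathbf m'\in\mathcal M$. Inequality \eqref{hr} and Lemma \ref{compm} give $\Gamma(\mathbf m')\geq\mathbf m$, and hence $\Gamma(\mathbf m')\geq\mathbf m'$. So $\mathbf m\leq\mathbf m^*$. The same two results now give $u_i(0,\cdot)\leq u_i^*(0,\cdot)$, and the payoffs are ordered by Proposition \ref{best}. The run has barrier $0$ and payoffs $x_i<J_i^*$.
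\end{proof}

The balance equation also governs contagion that acts with a delay. Let $\Lambda$ be a probability measure on $[0,\infty)$, and in the mean field game replace \eqref{G} by
\begin{equation}\label{delay}
\log G_i(t)=\sum_j\kappa_{ij}\int_{[0,t]}\log S_j(t-s)\Lambda(ds).
\end{equation}
If $\Lambda$ has a density, ruins raise the later default intensities of the survivors instead of terminating them at once. This is closer to the mechanism in \cite{JLYY}.

\begin{cor}
Under \eqref{delay}, an equilibrium in lsc barriers bounded away from zero exists for some $\mathbf x$ if and only if \eqref{balance} has a solution.
\end{cor}

\begin{proof}
For such barriers, $-\log S_j$ is Lipschitz by Lemma \ref{compS}(a). Let $g_j$ be its derivative, extended by $0$ to negative times. Then $h_j$ is the essential lower limit of $g_j$ at infinity, so it is finite, and $H_i'=\sum_j\kappa_{ij}\,g_j*\Lambda$. Convolution with $\Lambda$ preserves order and constant upper bounds, and it does not decrease this lower limit. Therefore Step 2 and the fixed point construction in Step 3 apply without change.
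\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied the feedback between dividend barriers and contagious ruin in a group of subsidiaries with independent, privately observed Brownian surplus. An explicit balance equation decides whether a sufficiently capitalized group can operate in equilibrium. When it has no solution, additional capital does not help, and all franchise value is lost at time zero. For identical subsidiaries with large $\gamma$, a common barrier imposed by the group avoids this loss far beyond the critical size.

Several questions remain open. When the balance equation is solvable, we have bounded the capital that a going concern needs, but we have not identified it exactly. Our proofs do not cover correlated or publicly observed surplus processes, full recovery, or a finite group that continues after an observed ruin. We also have not solved the problem of a manager who observes all surplus processes, for which Proposition \ref{manager} gives only bounds.

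\appendix
\section{Appendix: Estimates of the Group Size}\label{appx}

\begin{proof}[Proof of Corollary \ref{size}]
Rescaling time and money leaves $\gamma$ and the range of $\xi/k(\xi)$ unchanged. So we may take $a=b^2=2$ and $\rho=2/\gamma$. Put $q:=\rho+\xi$ and $c:=\rho+\ell\xi$. Then $\theta_1=\sqrt{1+q}-1$, $\theta_2=\sqrt{1+q}+1$ and $1\leq q/c\leq1/\ell$, and \eqref{M} reads
\begin{equation}\label{Mscaled}
\theta_1^2e^{\theta_2M}=\theta_2^2e^{-\theta_1M}+(\theta_2^2-\theta_1^2)(q/c-1).
\end{equation}
By \eqref{K}, $K(m)\sim4e^{-2m}$ as $m\to\infty$, and $m^2K(m)\to\pi^2/4$ as $m\to0$.

Let $q\to0$. The right side of \eqref{Mscaled} is at most $\theta_2^2/\ell$, so $M=O(\log(1/q))$ and $qM\to0$. As $\theta_1\sim q/2$, we get $e^{2M}\sim16/(qc)$. Hence
\begin{equation}\label{ksmall}
k\sim qc/4\qquad\text{as }q\to0,\text{ uniformly in }c/q\in[\ell,1].
\end{equation}
For every $q$, the inequality $e^{\theta_2M}\geq1+\theta_2M$ and \eqref{Mscaled} give $M\leq4\sqrt{1+q}/(\ell q\theta_1)$. This is $O(1/q)$ when $q$ is bounded away from $0$. Combining the two ranges, we find $k\geq\eps_\ell q^2$ for all $q$, where $\eps_\ell>0$ depends only on $\ell$. So the maximum defining $\kappa_c$ is finite and attained.

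The iterates $\Phi^n(0)$ have equal components. Hence \eqref{balance} is solvable if and only if $(N-1)k(\xi)\leq\xi$ for some $\xi$, that is, $N-1\leq\kappa_c$. Theorem \ref{main} gives the first claim.

Write $\xi=\rho y$. Then $\rho\xi/k\leq y/(\eps_\ell(1+y)^2)$. By \eqref{ksmall}, as $\rho\to0$,
\[
\frac{\rho\xi}{k(\xi)}\longrightarrow\frac{4y}{(1+y)(1+\ell y)}
\]
locally uniformly in $y\geq0$. The limit has maximum $4/(1+\sqrt\ell)^2$, attained at $y=\ell^{-1/2}$. This proves the asymptotic formula.

Now let $\ell=1$, and write $q=1/\sinh^2\phi$ and $z:=2/q=\cosh2\phi-1$. Let $g(v):=zv/(1+zv)$. Equation \eqref{Mscaled} gives $M=2\phi\tanh\phi=2\phi z/\sinh2\phi$. With the integral evaluated after \eqref{K}, the equation for $\chi$ becomes
\[
\int_0^\infty g\Big(\frac{\chi}{z\cosh t}\Big)dt=M=\int_0^\infty g\Big(\frac1{1+\cosh t}\Big)dt.
\]
Since $g$ is increasing, $\chi<z$. The decreasing functions $v_1:=2/(\pi\cosh t)$ and $v_2:=1/(1+\cosh t)$ both have integral $1$. They cross once, at some height $v_0$, and $v_1>v_2$ before the crossing. By concavity, $g(v_1)-g(v_2)\leq g'(v_0)(v_1-v_2)$. Hence $\int_0^\infty g(v_1)dt\leq M$, and $\chi\geq2z/\pi$. In the original units these bounds read
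\begin{equation}\label{kbounds}
\frac{b^2(\rho+\xi)^2}{2a^2}<k(\xi)\leq\frac{\pi^2b^2(\rho+\xi)^2}{8a^2}.
\end{equation}
As $\max_\xi\xi/(\rho+\xi)^2=1/(4\rho)$, we get $2\gamma/\pi^2\leq\kappa_c<\gamma/2$.

Finally, \eqref{kbounds} gives $k_j(\xi_j)>2\xi_j/\gamma_j$ for heterogeneous subsidiaries. A solution of \eqref{balance} is thus a positive vector with $\xi_i>2\sum_j\kappa_{ij}\xi_j/\gamma_j$ for all $i$. Such a vector exists only if $(\kappa_{ij}/\gamma_j)$ has spectral radius less than $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{manager}]
The upper bound follows from \eqref{F}. Under the common barrier $m$, we have $X_i\leq m$, and $S_j(t)\geq e^{-K(m)t}$ by Lemma \ref{compS}(a). Since $\mu_i$ has mass at most $1$, formula \eqref{F} gives
\[
J_i-x_i\geq\frac a{\rho+NK(m)}-m.
\]
Here $am/b^2=\frac12\log(N\gamma^2)>1$. So $\chi=\cosh\psi$ in \eqref{K}, with $am/b^2=\psi\coth\psi\leq\psi+1$. It follows that $K(m)\leq2e^2(a^2/b^2)e^{-2am/b^2}$, and hence $NK(m)\leq15\rho/\gamma$. Since $m=a\log(N\gamma^2)/(2\gamma\rho)$, the claim follows.
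\end{proof}

\end{document}
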